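# The Linear Age of Incorrect Information: a Proxy for All Doubling Goals on Lazy Markov Sources, Given Slightly More Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Age of Incorrect Information (**AoII**) encodes a communication goal as a function $f$ of the time for which the receiver has been wrong. Each goal is normally given its own transmission policy. We show that, up to constant factors, one policy serves a large class of goals. We consider a finite irreducible Markov source, a unit-delay erasure channel with feedback, and a receiver that holds the last delivered sample. The source is lazy: a transmitted sample arrives and is still correct with probability at least $q>0$. We prove that every policy minimizing the *linear* AoII at rate $\delta$ is within a constant factor of the optimum at rate $(1-\eta)\delta$, simultaneously for the error probability and for every non-decreasing $f$ with $f(2s)\le 2^\rho f(s)$. The factor depends only on $\rho$, $q$ and $\eta$. The statement becomes false if $\eta=0$, or if the linear AoII is replaced by the error or by any power $s^\alpha$ with $\alpha>1$. Among subexponential penalties with $f(1)>0$, the doubling condition is also necessary.

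## I. Introduction

Semantics-empowered communication asks that a link be designed for the purpose its data serve [1]. The Age of Information [2] moved in this direction by rewarding fresh samples, but it ignores their content. The AoII [3] instead measures how long the receiver's estimate has been wrong. Maatouk, Assaad and Ephremides [4] showed that video distortion, machine breakdown and fire damage can all be written as non-decreasing functions $f$ of this duration.

A central question in [4] is how these goals relate to the classical error probability. Kam et al. [5] had observed numerically that minimizing the AoII also minimizes the error. This was proved in [4] when the mismatch indicator is a two-state Markov chain, and the converse was shown to fail. In that model, all correct estimates are equally good. For a general source, the transmitter also chooses *which* value the receiver will hold, and different goals can prefer different values.

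Later work on general Markov sources treats one objective at a time. Multi-threshold policies have been developed for the linear AoII in continuous time [6] and with hybrid ARQ [7], and for polynomial penalties in [8]. Relations between the AoII and the error are known for piecewise linear signals [9], and for symmetric sources under particular randomized policies [10]. We know of no bound, uniform over Markov sources, on how a policy that is optimal for one penalty performs under another. Our contributions are as follows.

- We prove such a bound for all finite irreducible lazy Markov sources, with a receiver that holds its last sample. Given an arbitrarily small fraction of extra rate, every exact minimizer of the linear AoII is within a constant factor of the optimum for every doubling penalty. The factor does not depend on the number of states, the mixing time, or the rate.
- The error probability is a doubling penalty, so the conclusion of [4] extends in approximate form to all these sources. It does not extend to superlinear penalties. For example, minimizing the quadratic AoII can inflate the error without bound on a source with three states.
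- We show that the extra rate cannot be removed. We also show that a subexponential penalty with $f(1)>0$ is served by the linear AoII if and only if it is doubling.

The form of the guarantee is borrowed from job scheduling. There, resource augmentation [11] allows one algorithm to serve many cost functions [12], [13]. Our comparison of hitting times builds on the excursion argument behind Chung's theorem that finiteness of return-time moments is a class property [14].

Section II explains what is special about the linear penalty, and Section III gives the model. Section IV contains the main theorem and Section V its converses. Section VI revisits the applications of [4], and Section VII concludes.

## II. Why the Linear AoII?

Suppose that transmissions are so scarce that the receiver holds one value $x$ for a very long time. Let $H_x=\min\{t\ge0:X_t=x\}$, with the source in steady state. A burst of $n$ errors has ages $1,\dots,n$ and remaining durations $n,\dots,1$. Holding $x$ therefore costs $\mathbb E f(H_x)$ per slot.

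The error metric selects the most probable state, even if that state is entered very rarely. A superlinear penalty can be governed by rare long bursts. It may give up a state that is almost always right in order to end those bursts slightly earlier. For the linear penalty, the strong Markov property gives

$$\mathbb EH_y-\mathbb EH_h=\Pr(H_h<H_y)\,\mathbb E_hH_y-\Pr(H_y<H_h)\,\mathbb E_yH_h. \tag{1}$$

The time spent before either state is reached cancels exactly. The linear AoII thus compares two states by how the source moves between them. Lemma 3 exploits this cancellation at positive rates.

Goals might also disagree on where transmissions should be spent. Proposition 2 shows that a little extra rate settles this disagreement.

## III. Model and Formulation

### A. System Model

Time is slotted. The source $(X_t)$ is an irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $P$. In slot $t$, the transmitter observes $X_t$ and either sends it ($\psi_t=1$) or stays idle ($\psi_t=0$).

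Each slot is *open* with probability $p_s$, independently of everything else. A packet sent in an open slot sets $\hat X_{t+1}=X_t$. Otherwise $\hat X_{t+1}=\hat X_t$. Acknowledgements are instantaneous and reliable. We assume throughout that the source is lazy, in the sense that

$$p_sP(x,x)\ge q>0\qquad\text{for all }x\in\mathcal X. \tag{2}$$

The channel and the estimator are those of [4], where a sample is required to outlive its transmission with probability above $1/2$. Unlike [4], we model the source itself, and we count every mismatch as an error.

### B. System Dynamics

The system is *in sync* at $t$ if $X_t=\hat X_t$. The age $S_t$ is $0$ in sync and $S_{t-1}+1$ otherwise. The system state is $(X_t,\hat X_t,S_t)$, and its initial value is fixed. We also use the *residual*

$$R_t=\min\{i\ge0:X_{t+i}=\hat X_{t+i}\}. \tag{3}$$

An *update* occurs in slot $t$ if $\hat X_{t+1}\ne\hat X_t$.

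### C. Problem Formulation

A *penalty* is a non-decreasing $f:\mathbb N\to[0,\infty)$ with $f(0)=0<f(1)$. It is *subexponential* if $\log f(s)=o(s)$. It is *doubling of order $\rho$*, for an integer $\rho\ge1$, if $f(2s)\le2^\rho f(s)$ for all $s$. In that case

$$f(a+b)\le2^\rho(f(a)+f(b)),\qquad f(t)\le(2t/s)^\rho f(s)\quad(t\ge s\ge1). \tag{4}$$

For a causal, possibly randomized policy $\pi$, let

$$J_f(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ef(S_t),\qquad C(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\psi_t. \tag{5}$$

Let $J_f^*(\delta)=\inf\{J_f(\pi):C(\pi)\le\delta\}$. A policy attaining this infimum is *$f$-optimal at rate $\delta$*.

For $f(s)=s$ we write $J$ and $J^*$, and say *AoII-optimal*. For $f(s)=\mathbb 1\{s\ge1\}$ we write $J_e$ and $J_e^*$, and say *error-optimal*. Our problem is to bound $J_f(\pi)$ when $\pi$ is AoII-optimal.

We write $a\wedge b=\min(a,b)$. The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$ depending only on $\rho$ and $q$.

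## IV. Problem Analysis

### A. Lagrange Approach

A *steady-state policy* is a stationary randomized rule started from one of its invariant laws. Let $r_\pi$ be its probability of an update in a slot. The next reduction is the usual occupation-measure argument [15].

**Lemma 1 (Steady State).** *Let $f$ be subexponential.*

*(i) For every policy $\pi$ there is a steady-state policy with the same value of $J_f$, no larger cost for any subexponential penalty, and $r\le p_sC(\pi)$. Conversely, the costs of a steady-state policy are attained by a policy of rate $r/p_s$. An $f$-optimal policy exists at every rate.*

*(ii) Let $B$ be obtained in this way from an AoII-optimal policy at rate $\delta>0$. Then there is $\lambda\ge0$ such that*

$$J(B)+\lambda r_B\le J(\pi)+\lambda r_\pi\quad\text{for every steady-state }\pi, \tag{6}$$

*and $r_B=p_s\delta$ if $\lambda>0$.*

*Proof.* See Appendix A. ∎

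In steady state we often drop the time index. As noted in Section II, $S$ and $R$ have the same law. Also, updates occur only out of sync. Hence

$$J_f(\pi)=\mathbb Ef(R),\qquad r_\pi\le\Pr(S>0)\le J(\pi). \tag{7}$$

### B. Structural Results

Fix $B$ and $\lambda$ satisfying (6), and set $\sigma=\lceil132\,q^{-2}\max(1,\sqrt\lambda)\rceil$. We first show that $B$ rarely lets a burst last much longer than $\sigma$.

**Lemma 2 (Time Scale).** *Under $B$, the conditional mean of $R_t$ given the past is at most $\sigma/4$. Consequently,*

$$\Pr(R^B\ge i\sigma)\le4^{1-i}\Pr(R^B\ge\sigma),\qquad i\ge1. \tag{8}$$

*Proof.* See Appendix B. ∎

We next study the values that $B$ holds. Let $T_x=\min\{t\ge1:X_t=x\}$ and $m_x(k)=\mathbb E_x[T_x\wedge k]$. For a *horizon* $n$, define a random variable $W_x$ by

$$\Pr(W_x=i)=\Pr\nolimits_x(T_x>i)/m_x(n),\qquad0\le i<n. \tag{9}$$

This is the age in a typical slot when $x$ is held and each excursion from $x$ is cut off after $n$ slots. Appendix C collects the facts we need about it.

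Take $n=\sigma$. For $y\ne h$, let $U(h,y)$ be the largest $k\in\{1,\dots,\sigma\}$ with $\Pr_h(T_y\ge k)\ge1/2$. Given $\varepsilon>0$, we say that $h$ *dominates* $y$ if

$$U(h,y)<\sigma\quad\text{and}\quad\Pr\big(W_h\ge\varepsilon U(h,y)\big)\le\varepsilon.$$

In words, the source soon moves from $h$ to $y$, but it returns to $h$ on a much shorter time scale.

**Lemma 3 (Dominated Values Are Held Briefly).** *There is $\varepsilon>0$, depending only on $q$, such that every dominated $y$ satisfies*

$$\Pr(\hat X^B=y)\lesssim\mathbb E\big[\sigma+S_t^B;\ B\text{ updates to }y\text{ in slot }t\big].$$

*Proof.* See Appendix D. ∎

We fix this $\varepsilon$. The lemma lets us compare $B$ with any competitor, at an additive price per update.

**Proposition 1 (Cost Comparison).** *For every steady-state policy $A$ and every doubling $f$ of order $\rho$,*

$$J_f(B)\lesssim J_f(A)+\sigma f(\sigma)(r_A+r_B). \tag{10}$$

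*Proof.* See Appendix E. ∎

It remains to show that a competitor with a lower rate must itself pay the last term of (10). The reason is that a policy with short bursts can be made nearly optimal for the linear AoII with almost no extra updates.

**Proposition 2 (Upgrading a Policy).** *Let $A$ be a steady-state policy, $\ell$ a positive multiple of $16\rho$, and $L\ge\ell$ an integer. Put*

$$\gamma_A=\mathbb E[(S^A\wedge\ell)^\rho]/\ell^{\rho+1},\qquad\Gamma=r_A+\gamma_A.$$

*There are a constant $K_0=K_0(\rho,q)\ge2$ and a steady-state policy $A'$ with*

$$r_{A'}\le r_A+K_0(\ell/L)\Gamma, \tag{11}$$

$$J(A')\le\min\big\{J(B)+2\ell^2r_B,\ \mathbb E[S^A\wedge\ell]\big\}+K_0L^2\Gamma. \tag{12}$$

*Proof.* See Appendix F. ∎

### C. Main Result

**Theorem 1 (One Policy for All Doubling Goals).** *For every $\rho$ and $q$ there is a constant $K(\rho,q)$ with the following property. Consider any finite irreducible source satisfying (2), any $\delta\in(0,1]$, and any AoII-optimal policy $\pi^*$ at rate $\delta$. Then, for every $\eta\in(0,1)$ and every doubling penalty $f$ of order $\rho$,*

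$$J_f(\pi^*)\le K(\rho,q)\,\eta^{-3(\rho+1)/2}\,J_f^*\big((1-\eta)\delta\big). \tag{13}$$

*The same bound holds for the summed costs of any finite number of independent such sources, each with its own channel of success probability $p_s$, under a constraint on the sum of their average rates.*

*Proof.* See Appendix G. ∎

The constant produced by our proof is large, and we have not tried to optimize it.

## V. Comparison with the Error Framework

The error is a doubling penalty of order $1$. For it, the proof in Appendix G gives the sharper bound

$$J_e(\pi^*)\le K(1,q)\,\eta^{-3/2}\,J_e^*\big((1-\eta)\delta\big). \tag{14}$$

This extends the conclusion of [4], in approximate form, to all sources satisfying (2). The next theorem shows the limits of such an extension. Its first three parts compare with the best policy of average rate zero, so a larger ratio between the two rates would not help.

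**Theorem 2 (Converses).** *Let $M>0$ and $p_s=1$. For each statement below, there are a finite irreducible source with all $P(x,x)\ge1/2$ and a rate $\delta>0$ for which it holds.*

*(a) Every error-optimal policy has $J\ge MJ^*(0)$.*

*(b) For a given doubling $f$ with $f(s+1)-f(s)\to\infty$, every $f$-optimal policy has $J_e\ge MJ_e^*(0)$. Three states suffice.*

*(c) For a given subexponential penalty $f$ that is not doubling, no policy of rate at most $\delta$ has both $J_f\le MJ_f^*(0)$ and $J_e\le MJ_e^*(0)$.*

*(d) Every AoII-optimal policy has $J_e\ge MJ_e^*(\delta)$.*

*Proof.* See Appendix H. ∎

Part (d) shows that $\eta>0$ is necessary. Combining (13), (14) and part (c) gives an exact characterization.

**Conclusion 1.** *Fix $q=1/2$, $\eta\in(0,1)$ and a subexponential penalty $f$. The AoII-optimal policies at rate $\delta$ are within a bounded factor of $J_f^*((1-\eta)\delta)$, uniformly over rates and over sources satisfying (2), if and only if $f$ is doubling.*

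## VI. Applications

We return to the three penalties proposed in [4], now within the model of Section III.

### A. Video Streaming

The video distortion is a cubic polynomial in the burst length, so it is doubling. By Theorem 1, an AoII-optimal policy with slightly more rate controls both the distortion and the error. By Theorem 2(b), a policy that minimizes the distortion itself has no such guarantee for the error.

### B. Machine Overheating

The breakdown probability is $f(s)=1-\exp(-(s/\gamma)^k)$. Concavity of $1-e^{-x}$ gives $f(2s)\le2^kf(s)$. The guarantee is therefore uniform in the time constant $\gamma$, which the transmitter need not know.

### C. Fire Monitoring

The damage $\min\{F_{\max},F_0e^{\gamma s}\}$, with $F_0\le F_{\max}$, satisfies $f(2s)\le\sqrt{F_{\max}/F_0}\,f(s)$. Theorem 1 applies, but its constant grows with $F_{\max}/F_0$. Uncapped exponential penalties are not covered. Neither are deadline penalties with $f(1)=0$.

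## VII. Conclusion and Future Work

For lazy Markov sources and a receiver that holds its last sample, minimizing the linear AoII serves every doubling goal, up to a constant factor and a little extra rate. Minimizing the error or a superlinear power does not. Our result concerns exact minimizers, and its constant depends on $q$. It remains open to find the best constants, to decide whether the dependence on $q$ is needed, and to treat other estimators and mismatch functions.

## Appendix A: Proof of Lemma 1

Fix any history. Consider the event that the source follows a shortest path to the current estimate, except that it stays put right after an update. This event produces a sync within $|\mathcal X|$ slots. Its probability is at least $p_{\min}^{|\mathcal X|}$, where $p_{\min}$ is the least positive entry of $P$.

Thus ages and residuals have geometric tails, uniformly over times and policies. This source-dependent bound is used only for finiteness and compactness. It shows that the expected state-action frequencies over $[0,T)$ are tight, and that subexponential penalties are uniformly integrable.

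Every limit point of these frequencies satisfies the balance equations, so it is the law of a steady-state policy. A limit along a sequence attaining the $\limsup$ in $J_f(\pi)$ has the properties stated in (i).

For the converse, draw a state from the invariant law, wait until the source agrees with it, and then simulate the steady-state policy. Transmit whenever the simulation transmits or is in sync, until the real and simulated states coincide. Afterwards copy the simulation, omitting transmissions made in sync, which have no effect.

The steady-state laws form a compact convex set, on which $r$ and $J_f$ are continuous and linear. Optimal policies therefore exist. In (ii), $B$ minimizes $J$ subject to $r\le p_s\delta$, and $r=0$ is attainable. The Lagrange multiplier theorem for convex programs gives $\lambda$. ∎

**Conventions.** We will run several policies on the same source and the same open slots, with one policy simulating another. Such a policy may be described as if it knew whether the current slot is open. It simply acts as it would in an open slot, and when it stays idle it draws the channel outcome privately.

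Each joint system is a countable Markov chain with tight laws. A Cesàro limit gives a stationary version, indexed by $\mathbb Z$, that preserves the laws of the simulated policies. We always use that version. The state-action law of each component is a steady-state law, so (6) applies to it.

Probabilities are then frequencies per slot. In particular, if events of frequency $\nu$ each account for at most $b$ slots on average, those slots have frequency at most $\nu b$. "The past" at time $t$ includes $X_t$, but not the channel outcome or the decisions of slot $t$.

## Appendix B: Proof of Lemma 2

Let $\Lambda<\infty$ be the supremum of $\mathbb E_zR_0$ over the states $z$ of positive probability under $B$. We show that $\Lambda\le33q^{-2}\max(1,\sqrt\lambda)$, and may assume $\Lambda>32/q^2$. Choose $z$ with $\mathbb E_zR_0\ge\Lambda/2$, let $s\ge1$ be its age, and set $\theta=32/(q^2\Lambda)$.

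Consider the following deviation from $z$ at time $0$. Simulate $B$. Transmit whenever the simulation is in sync, and with probability $\theta$ in every other slot. Stop at the first time $N$ such that the simulation was in sync at $N-1$, that slot was open, and $X_N=X_{N-1}$.

At time $N$ both systems are in the same state and in sync. Each simulated sync ends the deviation with probability at least $q$. Hence $\mathbb EN\le(\Lambda+1)/q\le2\Lambda/q$, and the expected number of real updates is at most $\theta\,\mathbb EN+1/q\le65/q^3$.

For either system,

$$\sum_{t<N}S_t=(s-1)R_0+\sum_{t<N}R_t.$$

For the simulation, $\mathbb ER_0\ge\Lambda/2$, and the last sum has mean at least $\mathbb ER_0^2/2\ge\Lambda^2/8$.

In the real system, every slot before $N$ is followed by a sync with probability at least $\theta q$. Its residuals therefore have conditional mean at most $1/(\theta q)=q\Lambda/32\le\Lambda/2$. Its last sum has mean at most $\Lambda^2/16$.

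The deviation thus changes the expected Lagrangian cost by at most $65\lambda/q^3-\Lambda^2/16$. Apply it whenever the simulation is at $z$ and no deviation is in progress. This happens with positive frequency, so (6) forces $\Lambda^2\le1040\lambda/q^3$. Hence $\Lambda\le\sigma/4$.

By Markov's inequality, $R_t\ge\sigma$ has conditional probability at most $1/4$. Iterating gives (8). ∎

## Appendix C: Renewal Estimates

An *excursion* from $x$ is the path between two consecutive visits to $x$. Successive excursions are independent and identically distributed.

Let $G_x(k)$ be the expected number of visits to $x$ in $[0,k)$, starting from $x$. The lengths of the excursions that start in $[0,k)$, each truncated at $k$, sum to between $k$ and $2k$. Wald's identity and (9) give

$$k\le G_x(k)m_x(k)\le2k,\qquad\Pr(W_x<k)=m_x(k)/m_x(n)\quad(k\le n). \tag{15}$$

For non-negative non-decreasing $\phi$, write $\bar\phi(x)=\mathbb E\phi(W_x)$. We claim that every steady-state policy satisfies

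$$\big|\mathbb E[\phi(S)-\bar\phi(\hat X);\,S<n]\big|\le2n\phi(n)\,r. \tag{16}$$

Let $u$ be a sync slot with value $x$, and let $T$ be the length of the excursion starting there. By (9), the sum $\sum_{i<T\wedge n}(\phi(i)-\bar\phi(x))$ has conditional mean zero. Compare it with the sum of $(\phi(S_t)-\bar\phi(\hat X_t))\mathbb 1\{S_t<n\}$ over the slots from $u$ up to, but excluding, the next sync.

The two sums agree unless an update occurs before that sync. Each is at most $n\phi(n)$ in absolute value, and each update is charged to only one $u$. This proves (16). Since $\bar\phi\le\phi(n)$, it follows that

$$\mathbb E\bar\phi(\hat X)\le\mathbb E\phi(S\wedge n)+2n\phi(n)\,r. \tag{17}$$

## Appendix D: Proof of Lemma 3

The horizon is $\sigma$, and $\varepsilon\le1/32$ will be chosen at the end. In this appendix, implied constants depend only on $q$ and not on $\varepsilon$. Let $h$ dominate $y$, and put $U=U(h,y)$, $m=m_h(\sigma)$ and $k=\lceil\varepsilon U\rceil$.

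Unprimed quantities refer to $B$. A *period* is a maximal run of slots with $\hat X=y$. Let $\vartheta=\Pr(\hat X=y)$, let $r_y$ be the frequency of updates to $y$, and let $s_y=\mathbb E[S_t;\text{ update to }y\text{ in slot }t]$. We must show that $\vartheta\lesssim\sigma r_y+s_y$.

**Step 1: Estimates on the source.** Domination gives $\Pr(W_h<U)\ge1/2$. By (15), $m\le2U$ and $G_h(U)\le4U/m$. Also, $\mathbb E_h(T_h\wedge\sigma-k)^+=m\Pr(W_h\ge k)\le\varepsilon m$ and $2k\le\sigma$. Hence

$$\sigma\Pr\nolimits_h(T_h\ge\sigma)\le\mathbb E_h[T_h\wedge\sigma;\,T_h\ge2k]\le2\varepsilon m. \tag{18}$$

Call an excursion from $h$ *good* if it is shorter than $2k$ and avoids $y$. Wald's identity, applied up to the first excursion that visits $y$, gives

$$m/\Pr\nolimits_h(T_y<T_h)\ge\mathbb E_h[T_y\wedge\sigma]\ge U/2.$$

An excursion shorter than $2k$ can visit $y$ only if $k\ge2$, and then $k\le2\varepsilon U$. Therefore

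$$\mathbb E_h[T_h\wedge\sigma;\text{ not good}]\le2\varepsilon m+4\varepsilon U\cdot2m/U=10\varepsilon m. \tag{19}$$

Let $Z$ be the first visit to $h$ at a time $\ge U$. Then $\mathbb E_h[Z\wedge\sigma]\le G_h(U)m\le4U$. Since $U<\sigma$, we have $\Pr_h(T_y\le U)>1/2$. Repeating trials of length $Z$ gives the first bound below. The other two hold because, when $T_y\le U$, the passage from $y$ back to $h$ lies inside an excursion begun before $U$:

$$\mathbb E_h[T_y\wedge\sigma]\le8U,\qquad\mathbb E_y[T_h\wedge\sigma]\le8U,\qquad\Pr\nolimits_y(T_h\ge\sigma)\le2G_h(U)\Pr\nolimits_h(T_h\ge\sigma)\le\tfrac12. \tag{20}$$

**Step 2: A competing policy.** Let $c(y)=h$, and $c(x)=x$ for $x\ne y$. The policy $B'$ simulates $B$ and delivers in an open slot $t$ exactly when $X_t=c(\hat X_{t+1})$. Between two updates of $B'$ the target $c(\hat X)$ must change. So $r_{B'}\le r_B$, and (6) and (7) give

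$$\mathbb E[R'-R]\ge0. \tag{21}$$

Call $t$ an *anchor* if $X_t=\hat X'_{t+1}=c(\hat X_{t+1})$. From any past, $B$ reaches a sync in mean time at most $\sigma/4$. If its value there is not $y$, that slot is an anchor whenever it is open.

If its value is $y$, then by (20), with probability at least $q/2$, the source reaches $h$ in an open slot within $\sigma$ slots. An anchor has then occurred, either in that slot or at an earlier update of $B$.

Hence the conditional mean time to the next anchor is $\lesssim\sigma$. After an anchor, $B'$ is in sync with probability at least $q$, so the conditional mean of $R'$ is also $\lesssim\sigma$. Once an anchor has occurred, $\hat X'=\hat X$ in all later slots outside periods. In steady state this holds at all times.

**Step 3: Most slots of a period are clean.** Consider the anchors $u$ with $\hat X_{u+1}=y$, and let $\nu$ be their frequency. Each starts an excursion from $h$, of some length $T$. Call the slots of $(u,u+T]$ *clean* if this excursion is good and $B$ does not update in $(u,u+T)$. Let $\vartheta^\circ$ be the frequency of clean slots.

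The intervals $(u,u+(T\wedge\sigma)]$ are disjoint and begin inside periods. At most one per period extends beyond its end. Thus $\nu m\le\vartheta+\sigma r_y$.

If slot $t$ of a period comes after an anchor of that period, and $u$ is the last such anchor before $t$, then $t\le u+T$. A slot of a period that is not clean is therefore of one of four kinds.

1. It comes no later than the first anchor at or after the start of the period. These slots have frequency $\lesssim\sigma r_y$.
2. It lies in the first $\sigma$ slots of an excursion during which the period ends. These have frequency at most $\sigma r_y$.
3. It lies in the first $\sigma$ slots of an excursion that is not good. By (19), these have frequency at most $10\varepsilon\nu m$.
4. It lies between $u+\sigma$ and the next anchor, with $T>\sigma$. By (18), these have frequency $\lesssim\nu\sigma\Pr_h(T_h>\sigma)\le2\varepsilon\nu m$.

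Altogether,

$$\vartheta-\vartheta^\circ\lesssim\varepsilon\vartheta+\sigma r_y. \tag{22}$$

**Step 4: The delay of $B'$ when $B$ is in sync at $y$.** Suppose $B$ is in state $(y,y,0)$ at time $0$. Let $\zeta$ be the first time such that $X_{\zeta-1}=X_\zeta=h$ and slot $\zeta-1$ is open. By Wald's identity and (20),

$$\mathbb E[\zeta\wedge\sigma]\le8U+m/q\lesssim U.$$

Let $\beta$ be the probability that $B$ updates before $\zeta\wedge\sigma$. If $\zeta<\sigma$ and there is no such update, $B'$ is in sync at $\zeta$. Otherwise we apply Step 2 at time $\zeta\wedge\sigma$. Whatever the state of $B'$, we obtain

$$\mathbb ER'_0\lesssim\mathbb E[\zeta\wedge\sigma]+\sigma\Pr(\zeta\ge\sigma)+\sigma\beta\lesssim U+\sigma\beta. \tag{23}$$

Suppose first that $\sigma\beta\ge U$. Let $Z'$ be the first visit to $y$ after $\zeta$, so that $\mathbb E[Z'\wedge\sigma]\lesssim U$ by (20). Let a *round* last until the first sync of $B$ at or after $Z'\wedge\sigma$.

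By Lemma 2, the expected number of slots of a round that lie in the current period is at most $\mathbb E[Z'\wedge\sigma]+(\sigma/4)\Pr(Z'\ge\sigma)\lesssim U$. The period ends during the round with probability at least $\beta$. If it does not, $B$ is again at $(y,y,0)$.

The mean length of a period is therefore $\lesssim\sigma+U/\beta\lesssim\sigma$. This gives $\vartheta\lesssim\sigma r_y$, and the lemma holds. We may thus assume $\sigma\beta<U$, so that (23) is $\lesssim U$.

**Step 5: The exchange.** Let $t\in(u,u+T]$ be clean. This event is determined at the stopping time $u+T$, and on it $R_t-R'_t=R_{u+T}$. With conditional probability at least $1/2$, the source then needs at least $U$ slots to reach $y$. In that case $R_{u+T}\ge U$, unless the period ends within $2\sigma$ slots of $t$. Hence

$$\mathbb E(R-R')^+\ge U(\vartheta^\circ/2-2\sigma r_y).$$

Now suppose $R'_t>R_t$. At the stopping time $v=t+R_t$, policy $B$ is in sync and $B'$ is not. So $B$ is at $(y,y,0)$, and $R'_t-R_t=R'_v$ has conditional mean $\lesssim U$.

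The slot $t$ is not clean. Either it lies in a period, or it lies in the burst leading up to the update to $y$ that began the period of $v$. Slots of the second kind have frequency at most $s_y$. Hence

$$\mathbb E(R'-R)^+\lesssim U(\vartheta-\vartheta^\circ+s_y).$$

With (21) and (22), these bounds give $\vartheta\le K_1(\varepsilon\vartheta+\sigma r_y+s_y)$ for some $K_1=K_1(q)$. Take $\varepsilon=\min\{1/32,1/(2K_1)\}$. ∎

## Appendix E: Proof of Proposition 1

The horizon is $\sigma$.

**Step 1: A hitting-time bound.** Let $y\ne h$ and $U=U(h,y)$. We claim that

$$\Pr(W_h\ge\varepsilon U)>\varepsilon\quad\Longrightarrow\quad\mathbb E_hf(T_y\wedge\sigma)\lesssim\bar f(h). \tag{24}$$

The hypothesis gives $\bar f(h)\ge\varepsilon f(\lceil\varepsilon U\rceil)$, so $f(U)\lesssim\bar f(h)$. This settles the case $U=\sigma$.

Otherwise, let $k\le\sigma$ be the least integer $\ge U$ with $\Pr(W_h<k)\ge1/2$. Either $k=U$, or $k\ge2$ and $\Pr(W_h\ge k-1)>1/2$. In both cases $f(k)\lesssim\bar f(h)$. By (15), $G_h(k)\le4k/m_h(\sigma)$.

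Let $Z$ be the first visit to $h$ at a time $\ge k$. Then $Z\le2k$, or else $Z$ is at most twice the length of an excursion longer than $k$ that starts before $k$. Therefore

$$\mathbb E_hf(Z\wedge\sigma)\lesssim f(k)+\frac{k}{m_h(\sigma)}\mathbb E_h[f(T_h\wedge\sigma);\,T_h>k]\lesssim\bar f(h).$$

The last step uses (9) and the bound $jf(j)\lesssim\sum_{i<j}f(i)$ for $j\ge2$, with $j=T_h\wedge\sigma\ge k$.

Repeat this trial independently, with lengths $Z_1,Z_2,\dots$, until trial $N$ visits $y$. Each trial succeeds with probability at least $1/2$, and $\{N\ge i\}$ is independent of $Z_i$. Since $\sum_ii^{-2}<2$, we have $T_y\wedge\sigma\le2\max_{i\le N}i^2(Z_i\wedge\sigma)$. By (4),

$$\mathbb E_hf(T_y\wedge\sigma)\lesssim\sum_{i\ge1}2^{-i}i^{2\rho}\,\mathbb E_hf(Z\wedge\sigma)\lesssim\bar f(h).$$

**Step 2: Reduction to a pair of held values.** Let $Q$ be the right-hand side of (10). Put $h=\hat X_0^A$ and $y=\hat X_0^B$. Unless the policy concerned updates in $[0,\sigma)$, we have $R_0^A\wedge\sigma=H_h\wedge\sigma$ and $R_0^B\wedge\sigma=H_y\wedge\sigma$. By (4), (7) and (8),

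$$\mathbb Ef(H_h\wedge\sigma)\le Q,\qquad J_f(B)\lesssim\mathbb Ef(R^B\wedge\sigma)\le\mathbb Ef(H_y\wedge\sigma)+Q.$$

The time $H_y$ is at most the time needed to reach $h$ and then $y$. The strong Markov property and (4) give

$$J_f(B)\lesssim Q+\mathbb E\Phi(h,y),\qquad\Phi(h,y)=\mathbb 1\{y\ne h\}\,\mathbb E_hf(T_y\wedge\sigma)\le f(\sigma).$$

**Step 3: Three cases.** Every pair with $y\ne h$ falls under at least one of the following cases.

*Case 1: $\Pr(W_h\ge\varepsilon U(h,y))>\varepsilon$.* By (24) and (17), these pairs contribute $\lesssim\mathbb E\bar f(\hat X^A)\lesssim Q$.

*Case 2: $U(h,y)=\sigma$.* Suppose $H_h<\sigma$. From time $H_h$, the source needs at least $\sigma$ slots to reach $y$ with probability at least $1/2$. By Lemma 2, $B$ reaches a sync in fewer than $\sigma$ slots with probability at least $3/4$. If both happen, $B$ updates in $[0,2\sigma)$. This case therefore has probability at most $\Pr(H_h\ge\sigma)+8\sigma r_B$, and it contributes $\lesssim Q$.

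*Case 3: $h$ dominates $y$.* By Lemma 3, this case has probability $\lesssim\sigma r_B+\mathbb E[S^B;\text{ update}]$. Let $i\ge1$. An update ends its burst with probability at least $q$. In a burst of length at least $2i\sigma$, at least half of the slots have age at least $i\sigma$. Using (8),

$$\mathbb E[S^B;\text{ update}]\le2i\sigma r_B+\frac2q\Pr(S^B\ge i\sigma)\le2i\sigma r_B+\frac{8\cdot4^{-i}}{q}\,\frac{J_f(B)}{f(\sigma)}.$$

Summing the cases gives $J_f(B)\lesssim iQ+4^{-i}J_f(B)$, with a constant independent of $i$. Since $J_f(B)$ is finite, a large enough $i=i(\rho,q)$ proves (10). ∎

## Appendix F: Proof of Proposition 2

The horizon is now $\ell=16\rho j$. Put $g(x)=\mathbb EW_x$ and $e(x)=\mathbb E(W_x/\ell)^\rho$. Jensen's inequality gives $e(x)\ge(g(x)/\ell)^\rho$. By Markov's inequality and (17),

$$\Pr(S^A\ge\ell/2)\lesssim\ell\Gamma,\qquad\mathbb Ee(\hat X^A)\lesssim\ell\Gamma. \tag{25}$$

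Starting from $x$, the expected number of excursions longer than $j$ that begin in $[0,\ell)$ is $G_x(\ell)\Pr_x(T_x>j)$. The probabilities in (9) are non-increasing, so (15) gives

$$G_x(\ell)\Pr\nolimits_x(T_x>j)\le2\ell\Pr(W_x=j)\lesssim e(x)\le g(x)/\ell. \tag{26}$$

**Step 1: A better value to hold.** Say that $y$ *leads to* $h$ if $y=h$ or $\Pr_y(T_h\le\ell)\ge1/2$. Let $g_*(h)$ be the least value of $g(y)$ over all $y$ that lead to $h$.

Suppose $y\ne h$ leads to $h$. If the source goes from $y$ to $h$ by time $\ell$ and then avoids $y$ for $j$ slots, it makes an excursion counted in (26). Hence, for some $K_2=K_2(\rho)$,

$$\Pr\nolimits_h(T_y>j)\le K_2\,g(y)/\ell. \tag{27}$$

If $g(h)\le\ell/(2K_2)$, let $c(h)$ be a state that leads to $h$ and attains $g_*(h)$. Otherwise let $c(h)=h$. We claim that, for every $h$,

$$\Pr\nolimits_h(H_{c(h)}\le j)\ge\tfrac12,\qquad g(c(h))-g_*(h)\lesssim\ell e(h),\qquad\Pr(W_{c(h)}\ge\ell/2)\lesssim e(h). \tag{28}$$

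The first bound follows from (27). In the second, the left side vanishes unless $g(h)>\ell/(2K_2)$, and then $1\lesssim e(h)$. The third is Markov's inequality if $c(h)=h$, so let $y=c(h)\ne h$.

By (15), $\Pr(W_y\ge\ell/2)\le\frac12G_y(\ell)\Pr_y(T_y>\ell/2)$. At most two excursions longer than $\ell/2$ can begin in $[0,\ell)$. So this quantity is at most the probability, from $y$, that one does.

From $h$, the source reaches $y$ by time $j$ with probability at least $1/2$. Split $[0,2\ell)$ into eight blocks of length $\ell/4=4\rho j$. We obtain

$$\Pr(W_y\ge\ell/2)\le2\Pr\nolimits_h(\text{some block contains no visit to }y).$$

By (26), outside an event of probability $\lesssim e(h)$, no excursion from $h$ longer than $j$ begins before $2\ell$. Each block then contains $\rho$ successive trials, where a trial waits for a visit to $h$ and then runs for $j$ slots. By (27) and the strong Markov property, all $\rho$ trials miss $y$ with probability at most $(K_2g(h)/\ell)^\rho\lesssim e(h)$. This proves (28).

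**Step 2: The policy $A'$ and its rate.** The policy $A'$ simulates $A$, and primes refer to $A'$. Slot $t$ is *off target* if $\hat X'_t\ne c(\hat X^A_t)$. It is *alarmed* if it is off target or $S^A_t\ge\ell$.

In an open slot, $A'$ delivers if $X_t=c(\hat X^A_{t+1})$; we call this a *targeted* delivery. In any other open alarmed slot, it makes a *random* delivery with probability $1/L$.

A *spell* is a maximal run of off-target slots on which $\hat X^A$ has a constant value $h$. A spell can begin only after an update of $A$, or after a random delivery in a slot with $S^A\ge\ell$. By (25), spells have frequency $\lesssim\Gamma$.

By (28), after a visit to $h$ the spell ends within $j$ slots with probability at least $q/2$. Group the visits to $h$ into successive windows of $j+1$ slots, each beginning at a visit. A spell has at most $2/q$ such windows on average.

Under any policy, $S_t<\ell$ implies that the source visited $\hat X_t$ during $(t-\ell,t]$. A slot of the spell with $S^A<\ell$ thus lies among its first $\ell$ slots, or within $2\ell$ slots after the start of a window. With (25), this gives

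$$\Pr(\text{alarmed})\lesssim\ell\Gamma. \tag{29}$$

Between two targeted updates there is an update of $A$ or a random update. Hence $r_{A'}\le r_A+2\Pr(\text{alarmed})/L$, which proves (11). In particular $r_{A'}\lesssim\Gamma$.

**Step 3: Bursts of $A'$ have scale at most $L$.** Condition on the past at time $t$, and let $y=\hat X'_t$. Let $v$ be the first slot $\ge t$ with $c(X_v)=y$. Let $E$ be the event that $[t,t+3L]$ contains neither a visit to $y$ nor an update of $A'$.

Given $v<t+2L$, the event $E$ has probability at most $1/2$, by (28). If $v\ge t+2L$ and $E$ occurs, then every slot of $[t+L,t+2L)$ is alarmed. Indeed, an unalarmed slot $u$ would have $c(\hat X_u^A)=y$ and a visit to $\hat X_u^A$ in $(u-\ell,u]$.

Each alarmed slot with $X\ne y$ produces an update with probability at least $q/L$. Hence $\Pr(E,\,v\ge t+2L)\le\exp(-q)$, and so $\Pr(E)\le(1+\exp(-q))/2$.

Outside $E$, the first visit or update yields a sync with probability at least $q$. Iterating, the conditional mean of $(R'_t)^2$ is $\lesssim L^2$.

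**Step 4: Upper bound on $J(A')$.** The probability $\Pr(S'=s)$ is non-increasing in $s$. Apply (16) with $\phi(s)=\mathbb 1\{s\ge\ell/2\}$, and then use (25), (28) and (29):

$$\Pr(S'=\ell)\le\frac2\ell\Pr(\ell/2\le S'<\ell)\lesssim\frac1\ell\big(\mathbb Ee(\hat X^A)+\Pr(\text{alarmed})+\ell r_{A'}\big)\lesssim\Gamma.$$

Summing the ages over the rest of each burst that reaches $\ell$, Step 3 gives $\mathbb E[S';S'\ge\ell]\lesssim L^2\Gamma$.

Applying (16) with $\phi(s)=s$ gives

$$\mathbb E[S';S'<\ell]\le\mathbb Eg(c(\hat X^A))+\ell\Pr(\text{alarmed})+2\ell^2r_{A'}.$$

By (25), (28) and (29) again,

$$J(A')-\mathbb Eg_*(\hat X^A)\lesssim L^2\Gamma. \tag{30}$$

Since $g_*\le g$, (17) gives the second bound in (12).

**Step 5: Lower bound on $J(B)$.** Let $F$ be the event that $S_0^B<\ell$ and $\hat X_0^B$ does not lead to $\hat X_0^A$. By (16), and because $g_*\le\ell$,

$$J(B)\ge\mathbb E[g(\hat X^B);S^B<\ell]+\ell\Pr(S^B\ge\ell)-2\ell^2r_B\ge\mathbb Eg_*(\hat X^A)-\ell\Pr(F)-2\ell^2r_B.$$

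Let $h=\hat X^A_{1-\ell}$, and let $v$ be the first slot $>-\ell$ at which $X_v$ does not lead to $h$. On $F$, the source visited $\hat X_0^B$ during $(-\ell,0]$. Thus $\Pr(F)\le\ell r_A+\Pr(v\le0)$.

Given $v\le0$, the source avoids $h$ throughout $[v,v+\ell]$ with probability at least $1/2$. Then either $A$ updates in $(-\ell,\ell]$, or at least $\ell/2$ slots of that interval have $S^A\ge\ell/2$. Hence

$$\Pr(v\le0)\le2\big(2\ell r_A+4\Pr(S^A\ge\ell/2)\big)\lesssim\ell\Gamma.$$

So $\Pr(F)\lesssim\ell\Gamma$, and (30) gives the first bound in (12). ∎

## Appendix G: Proof of Theorem 1

By Lemma 1, choose steady-state policies $B$ and $A$ such that $B$ satisfies (6) and

$$J_f(B)=J_f(\pi^*),\qquad J_f(A)=J_f^*((1-\eta)\delta),\qquad r_A\le(1-\eta)p_s\delta.$$

We will find an integer $k\in[1,\sigma]$ with

$$\sigma/k\lesssim\eta^{-3/2},\qquad kf(k)(r_A+r_B)\lesssim J_f(A). \tag{31}$$

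Put $a=\eta/(20K_0)$.

*Case 1: $a^{3/2}\sqrt\lambda\ge16\rho$.* Let $\ell$ be the largest multiple of $16\rho$ not exceeding $a^{3/2}\sqrt\lambda$, and let $L=\lceil\sqrt{a\lambda}\rceil$. Then $\ell/L\le a$ and $L^2/\lambda\le4a$. Apply (6) to the policy $A'$ of Proposition 2:

$$r_B-r_A\le K_0\Big(\frac\ell L+\frac{L^2}\lambda\Big)(\Gamma+r_B)\le\frac\eta4(r_A+r_B+\gamma_A). \tag{32}$$

Since $\lambda>0$, we have $r_A\le(1-\eta)r_B$. So (32) yields $r_A+r_B\le2r_B\le\gamma_A$. By (4), $\ell f(\ell)\gamma_A\le2^\rho J_f(A)$. Thus (31) holds with $k=\ell$.

*Case 2: $a^{3/2}\sqrt\lambda<16\rho$.* Here $\sigma\lesssim\eta^{-3/2}$. Apply Proposition 2 with $\ell=L=16\rho$. By (7), both $r_{A'}$ and $J(A')$ are $\lesssim\Pr(S^A>0)$. By (6) and (7),

$$(1+\lambda)r_B\le J(A')+\lambda r_{A'}\lesssim(1+\lambda)\Pr(S^A>0). \tag{33}$$

Thus (31) holds with $k=1$.

Proposition 1 and (31) now give

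$$J_f(B)\lesssim\frac{\sigma f(\sigma)}{kf(k)}\,J_f(A).$$

By (4), this proves (13). For the error, $f(\sigma)=f(k)$, which proves (14).

For several sources, take the limits in Lemma 1 along a common sequence. The constraint involves only the sum of the update rates. All sources therefore satisfy (6) with a common $\lambda$, and the summed constraint is tight if $\lambda>0$. Inequalities (10), (32) and (33) hold for each source with no assumption on $r_A$. Sum them over the sources and conclude in the same way. ∎

## Appendix H: Proof of Theorem 2

By Lemma 1, it suffices to consider steady-state policies. One with $r=0$ is a mixture of the policies that hold a fixed $x$, whose costs are $\mathbb Ef(H_x)$.

By the compactness in Appendix A, as $\delta\to0$ every limit point of feasible policies is such a mixture, and subexponential costs converge along with them. Limit points of $f$-optimal policies use only minimizers of $\mathbb Ef(H_x)$. For (a)–(c), it is therefore enough to obtain unbounded ratios at rate zero.

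Let $\mu$ denote the stationary law of the source. Unspecified transition mass is placed on the diagonal.

**(a)** The states are $0,\dots,n$. From $x$, with probability $a_x$, the next state is drawn from a law $\nu$. Take $a_0=1/(4n)$ and $\nu_0=n^{-2}$. For $x\ge1$, take $a_x=1/2$ and $\nu_x=(1-n^{-2})/n$.

Since $\mu(x)\propto\nu_x/a_x$, state $0$ is the unique most probable state, and $\mu(0)=O(1/n)$. It is entered with probability at most $n^{-2}$ per slot, so $\mathbb EH_0=\Omega(n^2)$.

Reaching state $1$ takes an initial wait of mean at most $4n$, and then $O(n)$ draws on average. The mean wait after a draw is $\sum_x\nu_x/a_x=O(1)$. By Wald's identity, $\mathbb EH_1=O(n)$. Let $n\to\infty$.

**(b)** The states are $1,2,3$, with $P(1,2)=a$, $P(2,1)=1/4$ and $P(2,3)=P(3,2)=b$, where $a,b\le1/4$. Then $\mu\propto(1,4a,4a)$. If $V_p$ is geometric with mean $1/p$,

$$\mathbb Ef(H_1)-\mathbb Ef(H_2)\ge\mu(3)\,\mathbb E[f(V_b+1)-f(V_b)]-\mu(1)\,\mathbb Ef(V_a).$$

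For fixed $a$, this is positive when $b$ is small. So state $1$ does not minimize $\mathbb Ef(H_x)$. Holding any other state gives error at least $1/(1+8a)$, whereas holding state $1$ gives $8a/(1+8a)$. Let $a\to0$.

**(c)** Let $k$ be large and $n\ge k^2$. The states are $u$, $v$ and a path $1,\dots,n$. Set $P(u,v)=k/n$, $P(v,u)=1/4$ and $P(v,1)=k^{-2}$. Each path state advances with probability $1/2$, and state $n$ advances to $v$.

Then $\mu(v)=(4k/n)\mu(u)$, and the path has mass $(8/k)\mu(u)$. Hence $1-\mu(u)\le12/k$, and the path has mass at least $1/k$.

Let $s>4n$. Starting on the path and re-entering it at once $\lceil s/n\rceil$ times gives

$$\Pr(H_u\ge s)\ge k^{-1-2\lceil s/n\rceil}\ge k^{-3s/n}.$$

On the other hand, Hoeffding's inequality gives, for large $k$,

$$\Pr(H_v\ge s)\le\max\{(1-k/n)^{s-1},e^{-(s-1)/8}\}\le e^{-ks/(2n)}\le\Pr(H_u\ge s)/k.$$

Therefore $\mathbb Ef(H_v)\le f(4n)+\mathbb Ef(H_u)/k$ and $\mathbb Ef(H_u)\ge k^{-48}f(16n)$. Both costs are finite, since $f$ is subexponential.

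Because $f$ is not doubling, we can choose $n\ge k^2$ with $f(16n)\ge k^{49}f(4n)$. Then $\mathbb Ef(H_v)\le(2/k)\mathbb Ef(H_u)$.

A mixture with weight at least $1/2$ on $u$ has $J_f\ge(k/4)J_f^*(0)$. Any other mixture has $J_e\ge1/4\ge(k/48)J_e^*(0)$. Let $k\to\infty$.

**(d)** Let $n=k^4$, $d=k^7$ and $D=k^8$, with $k$ large. The source cycles through $0,1,\dots,n$. Its sojourns are geometric, with mean $d$ in state $0$ and mean $D$ elsewhere. We count all quantities per cycle. Set $\delta=n/(d+nD)$, which allows $n$ updates per cycle.

Sending the first sample of each sojourn outside state $0$ is feasible. It gives $n+d\le2k^7$ errors per cycle.

Next, let $w=2k^4$, and send only the $(w+1)$-th sample of each sojourn. This uses at most $ne^{-2/n}+1\le n$ transmissions per cycle. Errors occur only in the first $w+1$ slots of a sojourn. Each sojourn, independently with probability at least $1/2$, lasts longer than that and ends in sync. The linear cost per cycle is thus at most $2(n+1)(w+1)^2=O(k^{12})$.

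Now consider an AoII-optimal policy. Call a sojourn in $x$ *missed* if the estimate just after its last slot differs from $x$. If neither of two consecutive sojourns is missed, the second contains an update. There are $n+1$ sojourns and at most $n$ updates per cycle, so at least $1/2$ of a sojourn per cycle is missed on average.

Every slot of a missed sojourn is an error, and a sojourn in $0$ has length at most $d/8$ with probability at most $1/8$. Missing a quarter of the sojourns in $0$ would therefore cost $\Omega(d^2)=\Omega(k^{14})$ per cycle, which is not optimal. So at least $1/4$ of a sojourn per cycle is missed outside state $0$.

For $x\ne0$, the frequency of missed sojourns in $x$ is $\Pr(X_t=x,\hat X_{t+1}\ne x)/D$, and each slot counted in this probability is an error. The policy thus makes at least $D/4$ errors per cycle, which is at least $k/8$ times the optimum. ∎
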